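# Estimation of extreme conditional quantiles with a locally calibrated bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gardes, Guillou and Roman (2020) tune local estimators of an extreme conditional quantile by matching a local leave-one-out exceedance frequency to the nominal level. We determine what this rule selects. We consider continuous radial kernels and tapered nearest neighbor weights, a smooth model with non-vanishing bias coefficient, and a fine grid on a suitably restricted range. The selected bandwidth has the optimal order and converges, after rescaling, to a randomly chosen zero of a Gaussian process. The estimation error, measured on the probability scale, is not asymptotically normal. Its limit has a power tail, whose index we express through the grid and a persistence exponent; on a logarithmic grid it has no mean. The studentized absolute error is nevertheless asymptotically pivotal, which yields confidence intervals without undersmoothing. Another use of the same statistic gives a centered Gaussian limit at a faster rate. No domain of attraction condition is needed.

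**Keywords:** Extreme quantile, bandwidth selection, calibration, twicing, persistence exponent.

## 1 Introduction

Let $Y$ be a real random variable and $X\in\mathbb R^p$ a covariate with density $f$. We write $S(y|x):=\mathbb P(Y>y|X=x)$, assumed continuous in $y$, and $Q(\alpha|x):=\inf\{y;\ S(y|x)\le\alpha\}$. The level $\alpha=\alpha_n\in(0,1/2]$ may tend to 0. From an independent sample $(X_1,Y_1),\dots,(X_n,Y_n)$, the quantile $Q(\alpha|x_0)$ is commonly estimated by a weighted empirical quantile. Put $X_0:=x_0$ and, for $i=0,\dots,n$,

$$\widehat Q_i(\alpha):=\inf\Big\{y;\ \sum_{j=1}^n w_{ij}\mathbb I\{Y_j>y\}\le\alpha\Big\}.\tag{1}$$

The weights $w_{ij}\ge0$ depend only on the covariates, sum to one over $j$, and satisfy $w_{ii}=0$. Thus $\widehat Q_0$ is the estimator of interest, and $\widehat Q_i$ is its leave-one-out version at $X_i$.

The asymptotic normality of $\widehat Q_0$ at extreme levels is studied by Daouia et al. (2013) for kernel weights, and by Gardes, Guillou and Roman (2020), hereafter GGR, for general weights. In both papers the bandwidth $h$ is non-random and the bias is negligible. The estimator that GGR actually compute uses another bandwidth, the minimizer over a grid of $|\widehat\Lambda(h)|$, where

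$$\widehat\Lambda(h):=\sum_{i=1}^n w_{0i}\,\mathbb I\{Y_i>\widehat Q_i(\alpha)\}-\alpha.\tag{2}$$

This calibration rule uses only the ranks of the responses. It therefore makes sense even for super heavy tails, where the check loss has infinite expectation. GGR identify the mean of (2) and report simulations. We ask what the rule selects, and whether asymptotic normality survives the selection.

Under the smoothness, weight and grid conditions of Sections 3 and 4, the rule finds the optimal order of bandwidth with no logarithmic loss, but it destroys normality. We obtain the limit law and its tail index. We then show how to get valid intervals from the rule, and how to modify it so as to recover normality at a faster rate.

The starting point is that (2) is asymptotically the correction term of *twicing* (Stuetzle and Mittal, 1979). The rule is thus a relative of the quasi-optimality criterion for inverse problems. For that criterion, Bauer and Reiß (2008) prove average-case risk bounds without logarithmic loss, for moments of limited order, and Kindermann et al. (2018) obtain rates for linear functionals. These are the closest results we know, and they are bounds rather than limit laws. Our modified rule stops at the first significant discrepancy, an idea found in Lepskii (1991) and Drees and Kaufmann (1998); see Spokoiny et al. (2013) for quantiles of fixed level. It then adjusts the level, in the spirit of localized conformal prediction (Guan, 2023).

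Section 2 explains the mechanism informally. Section 3 introduces the condition on the model, with examples. The results are stated in Section 4 and proved in Section 5.

## 2 Description of the methodology

The first two paragraphs below are heuristic.

**The criterion** – Consider weights built on a kernel $K$. On the probability scale, the error of $\widehat Q_0$ is a bias of order $h^2$ plus noise smoothed by $K$. The statistic (2) compares the observed exceedances with the fitted quantiles, and smooths once more. It is therefore *minus* the same bias, plus noise smoothed by
$$L:=K-K*K.$$

**The selection** – At bandwidths below the optimal order, noise dominates and $\widehat\Lambda$ keeps changing sign. Calibration alone cannot distinguish these crossings, but the grid does. Near a crossing, the smallest value of $|\widehat\Lambda|$ on the grid is the slope times a rounding error. Slopes are smallest at the last few crossings, which are of the optimal order, so one of these usually wins. Occasionally a much smaller bandwidth wins, and this produces a heavy tail.

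**The range of the grid** – Some upper limit is needed. Take $w_{0j}=1/n$ and $w_{ij}=1/(n-1)$ for $j\ne i$. Exactly $\lfloor(n-1)\alpha\rfloor+1$ indicators in (2) are then equal to one. If $n\alpha$ is an integer, the estimator that ignores the covariate has $\widehat\Lambda=0$ for every sample without ties.

## 3 A tail smoothness condition

Conditional tails vary with $x$ on a length scale $\rho_n$ that may shrink with the level. Set
$$G_n(v,u):=\alpha^{-1}S\big[Q(\alpha v|x_0)\,\big|\,x_0+\rho_nu\big],$$
so that $G_n(v,0)=v$. For the kernel $K$ specified in Section 4.1, let $\mu:=\int z_1^2K(z)\,dz$.

**(A)** The density $f$ is $C^2$ near $x_0$, with $f(x_0)>0$. For some $\rho_n\in(0,1]$, the functions $G_n$ are bounded in $C^3$ on a fixed neighborhood of $(1,0)$. Moreover $\liminf|b_n|>0$, where
$$b_n:=\mu\Big[\tfrac12\Delta_uG_n(1,0)+\rho_n\nabla_uG_n(1,0)\cdot\nabla\log f(x_0)\Big].$$

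Condition (A) is invariant under continuous strictly increasing transformations of $Y$. It thus places no restriction on the heaviness of the tail at $x_0$.

**Examples** – Let $\alpha\to0$ and $l_n:=\log(1/\alpha)$. Let $\vartheta$ be a positive $C^3$ function with $\nabla\vartheta(x_0)\neq0$. Consider:

- $S(y|x)=S_0(y)^{\vartheta(x)}$, which includes Pareto and Beta$(1,\vartheta(x))$ laws, with $\rho_n=1/l_n$;
- the Gaussian law $\mathcal N(\vartheta(x),1)$, with $\rho_n=l_n^{-1/2}$;
- the super heavy tail $S(y|x)=\exp\{-(\log y)^{\vartheta(x)}\}$, $\vartheta<1$, with $\rho_n=1/(l_n\log l_n)$.

Direct differentiation shows that $G_n(v,u)\to ve^{c\cdot u}$ locally in $C^3$. Here $c=\sqrt2\,\nabla\vartheta(x_0)$ in the Gaussian case, and $c=-\nabla\log\vartheta(x_0)$ in the other two. Hence $b_n\to\mu\|c\|^2/2>0$.

## 4 Estimation with a calibrated bandwidth

### 4.1 Weights and grids

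Distances are Euclidean, and $c_p$ is the volume of the unit ball. Put
$$m(h):=nf(x_0)h^p,\qquad k(h):=\frac{\alpha\, m(h)}{1-\alpha},\qquad \widehat k(h):=\frac{\alpha}{(1-\alpha)\sum_jw_{0j}^2}.$$
Except in Theorem 1, the weights are of one of the following types.

**Kernel weights** – Here $w_{ij}\propto K((X_j-X_i)/h)$ for $j\neq i$. The kernel $K$ is a radial density whose profile is non-increasing, $C^2$ on $[0,1]$, positive on $[0,1)$ and zero on $[1,\infty)$. The Epanechnikov kernel is an example.

**Nearest neighbor weights** – Here $w_{ij}\propto(N-r_{ij}+1)_+^\ell$, where $\ell\ge1$ is an integer and $r_{ij}$ is the rank of $X_j$ among the neighbors of $X_i$. We index $N$ by $N=\lceil c_pm(h)\rceil$ and put $K(z):=(\ell+1)c_p^{-1}(1-\|z\|^p)_+^\ell$.

The bias and the standard deviation have the same order at the bandwidth $h_*$ defined by $|b_n|(h_*/\rho_n)^2=k(h_*)^{-1/2}$. We write
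$$k_*:=k(h_*)\asymp(n\alpha\rho_n^p)^{4/(4+p)},\qquad \sigma_n:=\operatorname{sign}(b_n).$$

Fix $\nu\in[0,p]$, and let $\chi(t):=(t^\nu-1)/\nu$, or $\chi(t):=\log t$ if $\nu=0$.

**(G)** The grid $\mathcal H_n$ consists of the $h\in[\underline h,\overline h]$ with $\chi(h/h_*)\in d_n+\delta_n\mathbb Z$, for some real $d_n$. Moreover $\delta_n\to0$, $\underline h=o(h_*)$, $h_*=o(\overline h)$, $\overline h=o(\rho_n)$, and
$$\Gamma_n:=k(\underline h)^{1/(100p)}\ge\delta_n^{-1}\log n .$$

The grid is evenly spaced in $\log h$ if $\nu=0$, in $h$ if $\nu=1$, and in $N$ (up to rounding) if $\nu=p$. The exponent $1/(100p)$ is crude. A logarithmic grid requires no knowledge of $h_*$. For instance, in the three examples with $n\alpha\ge n^c$, $c>0$, one may take $\delta_n=1/\log n$, $n\alpha\underline h^p=\exp\sqrt{\log n}$ and $\overline h=(\log n)^{-2}$.

Let $\widehat h$ be any minimizer of $|\widehat\Lambda|$ on $\mathcal H_n$. We write $\widehat Q_0(\alpha;h)$ when the bandwidth has to be displayed.

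### 4.2 Main results

The first theorem holds for arbitrary weights, conditionally on the covariates. Let $I:=\{0\}\cup\{i;\ w_{0i}>0\}$ and
$$V_i(s):=\frac{S[\widehat Q_i(\alpha s)|X_i]}{\alpha},\qquad F_{ij}(v):=\frac{S[Q(\alpha v|X_i)|X_j]}{\alpha},\qquad \varepsilon_j:=\frac{\mathbb I\{Y_j>Q(\alpha|X_j)\}}{\alpha}-1 .$$
The $\varepsilon_j$ are i.i.d., centered and independent of the covariates. Put $e_i:=\sum_jw_{ij}\varepsilon_j$ and $F_i:=\sum_jw_{ij}F_{ij}$, and define the bias $\beta_i$ by $F_i(1-\beta_i)=1$.

**Theorem 1** *Fix the covariates and $\xi\in(0,1)$. Assume that for all $i\in I$ and all $j$ with $w_{ij}>0$, we have $w_{ij}\le\alpha/k$, and $F_{ij}(v)-v$ is bounded by $\omega$ and $\omega$-Lipschitz on $[1-\xi,1+\xi]$. Let $\eta:=(k^{-1}\log n)^{1/2}$ and $R:=\eta(\omega+\eta)^{1/2}$. There exist $c,C>0$, depending only on $\xi$, such that the following holds if $\omega+\eta\le c$.*

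1. *With probability at least $1-n^{-6}$, for all $i\in I$ and $|s-1|\le\omega+\eta$,*
$$|V_i(s)-s+\beta_i+e_i|\le C(R+\omega|s-1|).$$
2. *One has*
$$\mathbb E\Big[\Big(\frac{\widehat\Lambda}{\alpha}-e_0+\sum_{i\ge1}w_{0i}(\beta_i+e_i)\Big)^2\Big]\le CR^2 .$$

We now describe the limit. Let $W$ be a Gaussian white noise on $\mathbb R^p$, and write $\psi_t(z):=t^{-p}\psi(z/t)$. For $t>0$, set
$$\mathcal L(t):=W(L_t)-t^2,\qquad \mathcal E(t):=W(K_t)+t^2 .$$
These are the limits of the criterion and of the error at bandwidth $th_*$. By Lemma 4 below, $\mathcal L$ is $C^1$ and its zeros form a sequence $\tau_1>\tau_2>\cdots$ tending to 0. Let $A_j:=\tau_j^{1-\nu}|\mathcal L'(\tau_j)|$, and let $U_1,U_2,\dots$ be independent standard uniform variables, independent of $W$. Define
$$H:=\tau_J,\qquad J:=\arg\min_{j\ge1}A_jU_j .$$
The minimum is almost surely attained at a unique index. The law of $(H,\mathcal E(H))$ depends only on $K$ and $\nu$.

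**Theorem 2** *Under (A) and (G),*
$$\Big(\frac{\widehat h}{h_*},\ \sigma_nk_*^{1/2}\Big[1-\frac{S[\widehat Q_0(\alpha;\widehat h)|x_0]}{\alpha}\Big]\Big)\xrightarrow{d}\big(H,\mathcal E(H)\big).$$

A condition on the tail enters only when we return to the scale of $Y$. We use a differentiable form of the tail first order condition of GGR, with auxiliary function $g$. Their condition alone does not control increments of length $o(g)$.

**Corollary 1** *Assume (A), (G) and $\alpha_n\to0$. Suppose that $Q(\cdot|x_0)$ has a negative derivative $Q'$ near 0, that $Q'(\beta+tg(\beta))/Q'(\beta)\to1$ as $(t,\beta)\to(0,0)$, and that $k_*^{1/2}g(\alpha)/\alpha\to\infty$. Then*
$$\sigma_nk_*^{1/2}\,\frac{\widehat Q_0(\alpha;\widehat h)-Q(\alpha|x_0)}{\alpha|Q'(\alpha)|}\xrightarrow{d}\mathcal E(H).$$

The process $Z_t:=t^{p/2}W(L_t)$ is stationary in $\log t$. We show in Section 5.4 that it has a persistence exponent $\theta\in(0,\infty)$, defined by
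$$\mathbb P(Z_t<0\text{ for all }t\in[u,1])=u^{\theta+o(1)},\qquad u\to0 .$$

**Theorem 3** *Let $\kappa:=\nu+p/2$ and $\lambda:=\min(\kappa,\theta)$. As $u\to0$ and $x\to\infty$,*
$$\mathbb P(H\le u)=u^{\lambda+o(1)},\qquad \mathbb P(|\mathcal E(H)|>x)=x^{-2\lambda/p+o(1)} .$$
*Moreover, $\mathbb P(|\mathcal E(H)|>x)\ge cx^{-1-2\nu/p}$ for some $c>0$ and all large $x$.*

The exponent $\kappa$ corresponds to a lucky rounding at a small bandwidth, and $\theta$ to the absence of any larger crossing. The limit is never Gaussian. It has no mean if $\nu=0$, and no variance if $\nu=1$ and $p\ge2$. For $p=\nu=1$, the setting of the simulations of GGR, it has no third moment.

The unknown $b_n$ affects the limit only through a scale and a sign, so studentization removes it. Let $T:=H^{p/2}\mathcal E(H)/\|K\|_2$.

**Corollary 2** *The law of $T$ is continuous. Under (A) and (G), for every $c>0$ and with $\widehat c:=c\,\widehat k(\widehat h)^{-1/2}$,*
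$$\mathbb P\Big[\widehat Q_0\big(\alpha(1+\widehat c);\widehat h\big)\le Q(\alpha|x_0)\le\widehat Q_0\big(\alpha(1-\widehat c);\widehat h\big)\Big]\to\mathbb P(|T|\le c).$$

The endpoints are local order statistics, as in Gardes (2020). The bias is neither negligible nor estimated, in contrast with undersmoothing and with bias correction (Calonico et al., 2018). A similar cancellation by scaling is used by Deng et al. (2021) in isotonic regression.

**Recalibration** – It is more efficient to use $\widehat\Lambda$ where it is significantly non-zero. Fix $a\in(0,1/6)$. Let $\check h$ be the smallest of the bandwidths $\underline he^{j\delta_n}$, $j\ge0$, such that $|\widehat\Lambda(h)|\ge\alpha\,\widehat k(h)^{a-1/2}$. Define
$$\check Q:=\widehat Q_0\big(\alpha-\widehat\Lambda(\check h);\check h\big).$$
No upper limit $\overline h$ is needed, and the weights remain non-negative.

**Theorem 4** *Assume (A), $\delta_n\to0$, $\underline h=o(h_*)$ and $\Gamma_n\ge\delta_n^{-1}\log n$. Then*
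$$\widehat k(\check h)^{1/2}\Big(\frac{S(\check Q|x_0)}{\alpha}-1\Big)\xrightarrow{d}\mathcal N\Big(0,\frac{\|2K-K*K\|_2^2}{\|K\|_2^2}\Big).$$
*Moreover, $\widehat k(\check h)$ is equivalent in probability to a non-random sequence of order $(n\alpha\rho_n^p)^{4/(4+p(1-2a))}$.*

The rate exceeds $k_*^{1/2}$ by a positive power of $n\alpha\rho_n^p$. As $a\uparrow1/6$, its exponent tends to $3/(6+p)$, the usual one for three derivatives.

**Remarks** – 1) The limit theorems concern a fixed model satisfying (A). No uniformity over smoothness classes is claimed.

2) Uniform kernels and the linear combinations of weights of GGR are covered by Theorem 1 only.

3) We have no closed form for $\theta$ or for the law of $T$. Critical values have to be obtained by simulating $W$.

## 5 Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line.

### 5.1 Proof of Theorem 1

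The bound on the weights gives $k\le n\alpha$. Hence $1/\alpha\le n$ and $\eta^2\ge1/n$.

*Statement 1.* We follow Bahadur (1966). Let $\widehat F_i(v):=\alpha^{-1}\sum_jw_{ij}\mathbb I\{Y_j>Q(\alpha v|X_i)\}$. By continuity of $S(\cdot|X_i)$,
$$\widehat F_i(v)\le s\ \Rightarrow\ V_i(s)\ge v,\qquad \widehat F_i(v)>s\ \Rightarrow\ V_i(s)\le v.\tag{3}$$
The function $F_i$ has slopes in $[1-\omega,1+\omega]$, and $|\beta_i|\le\omega$.

Both $e_i$ and $\zeta_i(v):=\widehat F_i(v)-F_i(v)-e_i$ are sums of independent centered terms bounded by $2/k$. Their variances are at most $1/k$ and $(|v-1|+\omega)/k$, respectively. Apply Bernstein's inequality on a grid of mesh at most $1/n$, and interpolate by monotonicity of $\widehat F_i$. With probability at least $1-n^{-6}$, for all $i\in I$ and $|v-1|\le\xi$,
$$|e_i|\le C\eta,\qquad|\zeta_i(v)|\le C\eta(|v-1|+\omega+\eta)^{1/2}.$$
Put $v_0:=s-\beta_i-e_i$. On this event, for $0\le d\le\omega+\eta$,
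$$\widehat F_i(v_0\pm d)-s=\pm d\,[1+O(\omega)]+O(R+\omega|s-1|).$$
Take for $d$ a large multiple of $R+\omega|s-1|$, which is admissible if $c$ is small. Then (3) gives $|V_i(s)-v_0|\le d$.

*Statement 2.* The exceptional event above contributes $O(n^{-4})=O(R^2)$ to the second moment of any variable of size $O(n)$. For $i\in I\setminus\{0\}$, let
$$D_i:=\alpha^{-1}\mathbb I\{Y_i>\widehat Q_i(\alpha)\}-V_i(1)-\varepsilon_i .$$
Then $\widehat\Lambda/\alpha=e_0+\sum_iw_{0i}[V_i(1)-1]+\sum_iw_{0i}D_i$. By statement 1, it suffices to show that the last sum has second moment $O(R^2)$.

Given the responses other than $Y_i$, the variable $D_i$ is centered, with variance at most $|V_i(1)-1|/\alpha$. The diagonal terms therefore contribute at most $C(\omega+\eta)/k\le CR^2$.

For $i\ne j$, let $q_{ij}^\pm$ be the value of $\widehat Q_i(\alpha)$ when $Y_j$ is replaced by $\pm\infty$. Since $w_{ij}\le\alpha/k$,
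$$\widehat Q_i(\alpha(1+1/k))\le q_{ij}^-\le\widehat Q_i(\alpha)\le q_{ij}^+\le\widehat Q_i(\alpha(1-1/k)).$$
By statement 1, $s_{ij}:=\alpha^{-1}[S(q^-_{ij}|X_i)-S(q^+_{ij}|X_i)]$ satisfies $\mathbb Es_{ij}^2\le CR^2$.

Let $D_i^j$ be $D_i$ computed with $q_{ij}^-$ in place of $\widehat Q_i(\alpha)$. It does not depend on $Y_j$, and it is centered in $Y_i$. Hence
$$\mathbb E[D_iD_j]=\mathbb E[(D_i-D_i^j)(D_j-D_j^i)].$$
Moreover $|D_i-D_i^j|\le\alpha^{-1}\mathbb I\{q_{ij}^-<Y_i\le q_{ij}^+\}+s_{ij}$. Given the responses other than $Y_i$ and $Y_j$, this bound and its analogue for $j$ are independent, with means $2s_{ij}$ and $2s_{ji}$. Thus $|\mathbb E[D_iD_j]|\le4\mathbb E[s_{ij}s_{ji}]\le CR^2$. The conclusion follows since the $w_{0i}$ sum to one. ■

### 5.2 Gaussian approximation

From now on $\omega:=h/\rho_n$, $\eta:=(\log n/k(h))^{1/2}$, $m:=m(h)$ and $z_{ij}:=(X_j-X_i)/h$. We drop the index $n$ from $\delta_n$ and $\Gamma_n$. In Lemmas 1 and 2, the estimates are uniform over $h\ge\underline h$ with $h=o(\rho_n)$.

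**Lemma 1** *Outside an event of probability $O(n^{-3})$, there are $O(m)$ covariates within distance $4h$ of $x_0$. Moreover, for all $i\in I$ and $j\neq i$,*
$$w_{ij}=m^{-1}[K(z_{ij})+O(h+\eta)]\,\mathbb I\{\|z_{ij}\|\le2\},$$
$$\sum_jw_{ij}z_{ij}=\mu h\nabla\log f(x_0)+O(h^2+\eta),\qquad\sum_jw_{ij}z_{ij}z_{ij}^\top=\mu\,\mathrm{Id}+O(h+\eta).$$
*Also $\widehat k(h)\sim k(h)/\|K\|_2^2$ and, for all $j$,*
$$\sum_{i\ge1}w_{0i}w_{ij}=m^{-1}[K*K(z_{0j})+O(h+\eta)]\,\mathbb I\{\|z_{0j}\|\le4\}.$$

**Proof** – Condition on $X_i$, with $\|z_{0i}\|\le2$. We claim that
$$w_{ij}=m^{-1}[K^{(i)}(z_{ij})+O(\eta)]\,\mathbb I\{\|z_{ij}\|\le2\},\tag{4}$$
where $K^{(i)}$ is an even function, depending only on $X_i$ and $h$, with $\sup|K^{(i)}-K|=O(h)$.

For kernel weights, apply Bernstein's inequality to the normalizing sum. This gives (4) with $K^{(i)}=f(x_0)K/\int K(z)f(X_i+hz)\,dz$.

For nearest neighbors, let $P_i(r)$ be the probability of the ball with center $X_i$ and radius $rh$. For $r\le2$ we have $nP_i(r)=c_pm[r^p+O(h)]$. By Bernstein's inequality and monotonicity in $r$, this ball contains $nP_i(r)+O(m\eta)$ points, uniformly in $r\le2$. This gives (4) with
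$$K^{(i)}(z)=(\ell+1)c_p^{-1}\big[1-nP_i(\|z\|)/(c_pm)\big]_+^\ell .$$

Insert (4) in the sums of the lemma. Bernstein's inequality, given $X_i$ (or $X_j$ for the last sum), replaces each sum by the corresponding integral, with error $O(\eta)$ after normalization. For the first moment, evenness of $K^{(i)}$ gives
$$\int_{\|z\|\le2}K^{(i)}(z)\,z\,f(X_i+hz)\,dz=\mu h\nabla f(x_0)+O(h^2).$$
In the other integrals, replace $K^{(i)}$ by $K$ and $f$ by $f(x_0)$. The constants in Bernstein's inequality can be chosen to allow a union bound over the indices. ■

All sets of bandwidths used below have $O(n)$ elements. Lemma 1 thus holds on them simultaneously, with probability tending to one. Let $\Xi_n(\psi,h):=m^{-1}\sum_j\psi(z_{0j})\varepsilon_j$.

**Lemma 2** *When the conclusions of Lemma 1 hold, for $|s-1|\le\omega+\eta$,*
$$\widehat\Lambda(h)/\alpha=\Xi_n(L,h)-b_n\omega^2[1+O(\omega)]+r_1,$$
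$$s-V_0(s)=\Xi_n(K,h)+b_n\omega^2[1+O(\omega)]+O(\omega|s-1|)+r_2(s).$$
*The $O$ terms have non-random constants. Given the covariates, $\mathbb E[r_1^2+\sup_sr_2^2(s)]\le C\eta^2(\omega+\eta)$.*

**Proof** – For $\|u\|\le4\omega$, condition (A) gives $G_n(v,u)-v=O(\omega)$ and $\partial_vG_n(v,u)-1=O(\omega)$ near $v=1$. In particular, $G_n(\cdot,u)$ is strictly increasing there. With $x=x_0+\rho_nu$, it follows that
$$Q(\alpha G_n(v,u)|x)=Q(\alpha v|x_0).$$
Indeed, the inequality $\le$ is immediate. If $y<Q(\alpha v|x_0)$, then $y<Q(\alpha v'|x_0)$ for some $v'>v$, so that $S(y|x)\ge\alpha G_n(v',u)>\alpha G_n(v,u)$.

With $u_j:=(X_j-x_0)/\rho_n$, we therefore have $F_{ij}=G_n(\cdot,u_j)\circ G_n(\cdot,u_i)^{-1}$. Hence Theorem 1 applies with $C\omega$ and $k(h)/C$ in place of $\omega$ and $k$.

Let $v_i=1+O(\omega)$ solve $G_n(v_i,u_i)=1$. Since $u_j-u_i=\omega z_{ij}$ and $h=\rho_n\omega\le\omega$, Taylor's formula and Lemma 1 give
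$$F_i(1)-1=\sum_jw_{ij}[G_n(v_i,u_j)-G_n(v_i,u_i)]=b_n\omega^2+O(\omega^3+\omega\eta).$$
The same expansion holds for $\beta_i=[F_i(1)-1][1+O(\omega)]$. The term $O(\omega\eta)$ is absorbed in the remainders.

Finally, by Lemma 1, $e_0$ and $e_0-\sum_iw_{0i}e_i$ differ from $\Xi_n(K,h)$ and $\Xi_n(L,h)$ by centered variables of conditional variance $O((h+\eta)^2/k(h))$. ■

**Lemma 3** *Let $\mathcal H'$ be a non-random set of at most $\Gamma^{p+2}$ bandwidths in $[\underline h,\rho_nk(\underline h)^{-1/8}]$, and let $\epsilon:=\Gamma^{-p-3}$. On an enlarged probability space there is a white noise $W$ with the following property. With probability tending to one, for all $h=th_*\in\mathcal H'$ and $|s-1|\le\omega+\eta$,*
$$\sigma_nk_*^{1/2}\,\widehat\Lambda(h)/\alpha=W(L_t)-t^2[1+O(\omega)]+O(\epsilon t^{-p/2}),\tag{5}$$
$$\sigma_nk_*^{1/2}[s-V_0(s)]=W(K_t)+t^2[1+O(\omega)]+O(\epsilon t^{-p/2}+k_*^{1/2}\omega|s-1|).\tag{6}$$

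**Proof** – Note that $k(h)=k_*t^p$ and $\sigma_nk_*^{1/2}b_n\omega^2=t^2$. On $\mathcal H'$ we have $\omega+\eta\le2\Gamma^{-25p/2}$. By Chebyshev's inequality, the probability that some remainder in Lemma 2 exceeds $\epsilon k(h)^{-1/2}$ is at most
$$C\Gamma^{p+2}\epsilon^{-2}\Gamma^{1-25p/2}=C\Gamma^{9-19p/2}\to0.$$

We use Yurinskii's coupling (Pollard, 2002, Chapter 10, Theorem 10). Consider a sum of independent centered vectors in $\mathbb R^d$, whose third absolute moments add up to $\gamma$, and put $B:=\gamma d\epsilon^{-3}$. The sum can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $3\epsilon$ with probability at most $CB(1+|\log B|/d)$.

Apply this to the vector with coordinates $\sigma_nk(h)^{1/2}\Xi_n(\psi,h)$, for $h\in\mathcal H'$ and $\psi\in\{K,L\}$. Here $d\le2\Gamma^{p+2}$. The summands have norm $O((d/k(\underline h))^{1/2})$, and their second moments add up to $O(d)$. Hence
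$$B\le Cd^{5/2}\epsilon^{-3}\Gamma^{-50p}\to0.$$
Comparing covariances, the Gaussian vector can be realized as
$$t^{p/2}\int\psi_t(z)\,[f(x_0+h_*z)/f(x_0)]^{1/2}\,W(dz).$$
Removing the square root changes each coordinate by a variable of standard deviation $O(h)=O(\Gamma^{-25p/2})$. Chebyshev's inequality again bounds all these changes by $\epsilon$, with probability tending to one. ■

### 5.3 Proof of Theorem 2 and Corollaries 1 and 2

**Lemma 4** *The following statements hold.*

1. *The processes $W(K_t)$ and $W(L_t)$ have $C^1$ paths. For large $D$, outside an event of probability $O(e^{-cD^2})$,*
$$t^{p/2}\big(|W(\psi_t)|+t|\partial_tW(\psi_t)|\big)\le D+|\log t|\quad\text{for all }t>0,\ \psi\in\{K,L\}.\tag{7}$$
2. *The zeros of $\mathcal L$ are simple and form a sequence decreasing to 0. For $M,u>0$,*
$$\mathbb P(\exists j:\ \tau_j\le u,\ A_jU_j\le M)\le CMu^\kappa.\tag{8}$$
3. *For every $q$, the vector $(\tau_1,\dots,\tau_q)$ has a density.*
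4. *For every $c\in\mathbb R$, almost surely no zero $\tau$ of $\mathcal L$ satisfies $\tau^{p/2}\mathcal E(\tau)=c$.*

**Proof** – 1. The map $t\mapsto\psi_t\in L^2(\mathbb R^p)$ has derivative $-t^{-1}(p\psi+z\cdot\nabla\psi)_t$. The function $p\psi+z\cdot\nabla\psi$ has compact support and is Lipschitz apart from a possible jump on the unit sphere. This derivative is therefore locally $1/2$-Hölder in $L^2$, and Kolmogorov's criterion gives $C^1$ paths. The left side of (7) is stationary in $\log t$. Apply Borell's inequality on each unit interval of $\log t$, and sum.

2. The density of $\mathcal L(t)$ is at most $Ct^{p/2}$. By Fatou's lemma,
$$\mathbb E\Big[\liminf_{y\downarrow0}\frac1{2y}\int_0^u\mathbb I\{|\mathcal L(t)|\le y\}\chi'(t)\,dt\Big]\le Cu^\kappa .$$
The lower limit is infinite if there is a multiple zero in $(0,u)$. Otherwise it is at least the sum of $\chi'(\tau)/|\mathcal L'(\tau)|$ over the zeros in $(0,u)$. So the zeros are simple. (This is a form of Bulinskaya's lemma; see Azaïs and Wschebor, 2009.)

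By (7), $\mathcal L(t)\to-\infty$ as $t\to\infty$. The covariance of $Z_1$ and $Z_t$ is $O(e^{-p|\log t|/2})$, so $Z$ is ergodic in $\log t$. Hence $t^{p/2}\mathcal L(t)=Z_t-t^{2+p/2}$ changes sign infinitely often as $t\to0$. Finally, the probability in (8) is at most $M\,\mathbb E\sum_{\tau_j\le u}A_j^{-1}\le CMu^\kappa$.

3. The support of $L_t$ has radius exactly $2t$. Hence $L_{t_1},\dots,L_{t_q}$ are linearly independent for distinct $t_i$, and $(\mathcal L(t_i))_{i\le q}$ has a density that is bounded locally uniformly in such tuples.

Work in a compact set of such tuples, on the event where $|\mathcal L'|\le M$ on the relevant range. If $(\tau_1,\dots,\tau_q)$ lies in a small cube of side $r$ containing $(t_1,\dots,t_q)$, then $|\mathcal L(t_i)|\le Mr$ for all $i$. This has probability $O((Mr)^q)$. Covering a null set by cubes, and letting $M\to\infty$, gives the claim.

4. Since $K$ and $L$ are linearly independent, $(t^{p/2}\mathcal L(t),t^{p/2}\mathcal E(t))$ has a density bounded uniformly in $t$. Take a net of mesh $r$ in a compact interval, and work on the event where both processes are $M$-Lipschitz there. A zero of the stated kind puts the pair within $O(Mr)$ of $(0,c)$ at one of $O(1/r)$ points. This has probability $O(M^2r)$. Let $r\to0$, then $M\to\infty$. ■

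By (8), $A_jU_j\to\infty$ almost surely. Given $W$, these products are independent and continuously distributed, so $J$ is well defined.

**Proof of Theorem 2** – Put $\mathcal T_n:=\mathcal H_n/h_*$ and $\mathcal L_n(t):=\sigma_nk_*^{1/2}\widehat\Lambda(th_*)/\alpha$. There are $O(\Gamma^{p+1})$ points of $\mathcal T_n$ below $\Gamma$. At these points $\omega\le C\Gamma k_*^{-1/4}\le C\Gamma^{1-25p}$, so that $t^2\omega=O(\epsilon)$. By Lemma 3, with probability tending to one,
$$|\mathcal L_n(t)-\mathcal L(t)|\le C\epsilon(1+t^{-p/2}),\qquad t\in\mathcal T_n,\ t\le\Gamma.\tag{9}$$
Note that $\epsilon=o(\delta)$.

*Large bandwidths.* For $t>\Gamma$, Lemma 2 shows that $\mathcal L_n(t)$ is $-t^2[1+o(1)]$ plus a variable with conditional second moment $O(t^{-p}\log n)$. Since $\nu\le p$,
$$\mathbb P(\exists t\in\mathcal T_n:\ t>\Gamma,\ |\mathcal L_n(t)|\le1)\le o(1)+C\log n\sum_{t\in\mathcal T_n,\,t>\Gamma}t^{-4-p}\le o(1)+C\delta^{-1}\Gamma^{-4}\log n\to0.$$

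*Small bandwidths.* For fixed $u\le1$ and $M>0$, (9) and the bound on the density of $\mathcal L(t)$ give
$$\mathbb P(\exists t\in\mathcal T_n:\ t\le u,\ |\mathcal L_n(t)|\le M\delta)\le o(1)+C\sum_{t\in\mathcal T_n,\,t\le u}(M\delta t^{p/2}+\epsilon)\le CMu^\kappa+o(1).$$

*The remaining range.* On $[u,\infty)$, the function $|\mathcal L|$ is bounded away from 0 outside any neighborhood of its finitely many zeros. Near $\tau_j$ we have $|\mathcal L(t)|\sim A_j|\chi(t)-\chi(\tau_j)|$. By (9), the minimum of $|\mathcal L_n|$ over the grid points near $\tau_j$ is therefore
$$\tfrac12\delta\,[A_jU_{n,j}+o_{\mathbb P}(1)],\qquad U_{n,j}:=2\operatorname{dist}\big((\chi(\tau_j)-d_n)/\delta,\ \mathbb Z\big).$$
Fix $q$ and a bounded functional $\Phi$ of $W$. By statement 3 of Lemma 4, the measure $\mathbb E[\Phi;\,(\chi(\tau_j))_{j\le q}\in\cdot\,]$ has an integrable density. By the Riemann–Lebesgue lemma,
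$$\mathbb E\Big[\Phi\exp\Big(\frac{2\pi\mathrm i}{\delta}\sum_{j\le q}n_j(\chi(\tau_j)-d_n)\Big)\Big]\to0$$
for every non-zero integer vector $(n_j)$. Hence $(U_{n,j})_{j\le q}$ converges in distribution to $(U_j)_{j\le q}$, jointly with $W$.

*Conclusion.* Given $\iota>0$, choose successively $M$, $u$ and $q$ such that $\mathbb P(A_1>M)$, $Mu^\kappa$ and $\mathbb P(\tau_q\ge u/2)$ are all below $\iota$. Discard events of total probability $O(\iota)+o(1)$. Then $\min_{\mathcal T_n}|\mathcal L_n|\le M\delta$, the minimizer lies in $[u,\Gamma]$, and, by (8), $J\le q$.

Since the limits $A_jU_j$ have no ties, $\widehat h/h_*=\tau_{J_n}+o_{\mathbb P}(1)$, where $J_n:=\arg\min_{j\le q}A_jU_{n,j}$. By (6) with $s=1$, the second coordinate in the theorem is $\mathcal E(\widehat h/h_*)+o_{\mathbb P}(1)$. Apply the continuous mapping theorem and let $\iota\to0$. ■

**Proof of Corollary 1** – Take $h=\widehat h$. With probability tending to one, $Q(\cdot|x_0)$ is continuous at $\alpha V_0(1)$, and then $\widehat Q_0(\alpha)=Q(\alpha V_0(1)|x_0)$. Theorem 2 gives $\alpha[V_0(1)-1]=o_{\mathbb P}(g(\alpha))$. The mean value theorem concludes. ■

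**Proof of Corollary 2** – The law of $T$ is continuous by statement 4 of Lemma 4. Take $h=\widehat h$. By (6), Lemma 1 and Theorem 2,
$$\widehat k^{1/2}[1-V_0(1\pm\widehat c)]=\sigma_nT_n\mp c+o_{\mathbb P}(1),\qquad T_n\xrightarrow{d}T .$$
The coverage event contains $\{V_0(1-\widehat c)<1<V_0(1+\widehat c)\}$, and is contained in the same event with weak inequalities. Both probabilities tend to $\mathbb P(|T|\le c)$. ■

### 5.4 Proof of Theorem 3

We use Theorems 1 and 4 of Feldheim et al. (2021), in the following special case. Consider a centered, stationary, mean-square differentiable Gaussian process whose covariance is integrable with positive integral. The probability that it stays below a level $y$ on an interval of length $l$ is $\exp(-\theta_yl+o(l))$ as $l\to\infty$. The exponent $\theta_y$ belongs to $(0,\infty)$ and is continuous in $y$.

In polar coordinates, the integral in $\log t$ of the covariance of $Z$ is
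$$(pc_p)^{-1}\Big(\int L(z)\|z\|^{-p/2}\,dz\Big)^2 .$$
By the inequality of Anderson (1955), $\int_{\|z\|\le r}L\ge0$ for all $r$, and the inequality is strict for $1\le r<2$. Integrating against $r^{-1-p/2}dr$ shows that the displayed quantity is positive. So the cited result applies, and $\theta=\theta_0$.

Call a quantity *negligible* if it is $O(u^q)$ for every $q$, and put $D:=\log(1/u)$. Inequality (7) holds outside an event of negligible probability. At a zero $\tau$ we have $\tau^2=W(L_\tau)$. Thus (7) implies $\tau_1\le D$ and
$$|\mathcal E(\tau_j)|\le4D\tau_j^{-p/2},\qquad A_j\le6D\tau_j^{-\kappa}\qquad\text{whenever }\tau_j\ge u.\tag{10}$$

**Lemma 5** *Fix $\iota>0$. For small $u$, uniformly over $v\in[u,1]$ and over events $B$ such that $\mathbb P(B|W)$ depends only on the restriction of $W$ to $\{\|z\|\le2u\}$,*
$$\mathbb P(B,\ \tau_1\le v)\le u^{-\iota}v^\theta\,\mathbb P(B)+\text{negligible}.$$

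**Proof** – Choose $\iota'\in(0,\min(1,\theta))$ with $\iota'(1+\theta)<\iota$. By continuity of $\theta_y$, there is $c_0\in(0,1)$ such that, for all $v'<v''$,
$$\mathbb P(Z<3c_0\text{ on }[v',v''])\le C(v'/v'')^{\theta-\iota'} .$$
Write $Z=Z^{\rm in}+Z^{\rm out}$, according to the noise inside and outside $\{\|z\|\le2u\}$. The variable $Z^{\rm in}_t$ and its derivative in $\log t$ have standard deviation $O((u/t)^{p/2})$. By Borell's inequality, $|Z^{\rm in}_t|\le c_0$ for all $t\ge u^{1-\iota'}$, outside an event of negligible probability.

Let $v':=\max(v,u^{1-\iota'})\le vu^{-\iota'}$. We may assume $v'<c_0$, since otherwise $u^{-\iota}v^\theta\ge1$. If $\tau_1\le v$, then $Z_t\le t^{2+p/2}<c_0$ on $[v',c_0]$, and so $Z^{\rm out}<2c_0$ there. This last event is independent of $B$. It implies $Z<3c_0$ on $[v',c_0]$, up to a negligible probability. Its probability is therefore at most $C(vu^{-\iota'})^{\theta-\iota'}\le u^{-\iota}v^\theta$, up to a negligible term. ■

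The paths of $\mathcal L$ and $\mathcal E$ on $(0,u]$ depend only on the noise in $\{\|z\|\le2u\}$. Lemma 5 thus applies to any event concerning the zeros below $u$ and their marks $U_j$.

*Upper bounds.* Suppose that $H\le u$. Either $\tau_1\le u$, which has probability $O(u^{\theta-\iota})$, or some zero below $u$ satisfies $A_jU_j\le A_1$. In the second case we use (10) to bound $A_1$.

If $\tau_1>1$, then (8) gives a contribution $O(Du^\kappa)$. Otherwise $v/e<\tau_1\le v$ for one of the $O(D)$ values $v=e^{-l}\in[u,1]$, $l\in\mathbb N$. By (8) and Lemma 5, each such $v$ contributes, up to a negligible term, at most
$$CD\,u^{-\iota}v^\theta(u/v)^\kappa\le CD\,u^{\lambda-\iota}.$$
Hence $\mathbb P(H\le u)\le u^{\lambda+o(1)}$. By (10),
$$\mathbb P(|\mathcal E(H)|>4Du^{-p/2})\le\mathbb P(H\le u)+\text{negligible}.\tag{11}$$
This gives the upper bound for $\mathcal E(H)$. It also shows that the lower bound for $H$ follows from the one for $\mathcal E(H)$, to which we now turn.

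*Lower bound from the grid.* The pair $u^{p/2}(\mathcal L(ut),\mathcal E(ut))$, as a process in $t$, has the law of
$$\big(W(L_t)-u^{2+p/2}t^2,\ W(K_t)+u^{2+p/2}t^2\big).$$
The arguments of Lemma 4 show that $W(L_t)$ almost surely has a simple zero at which $W(K_t)\ne0$. Such a zero persists under small $C^1$ perturbations. Hence there is $M$ such that, for small $u$ and with probability at least $1/2$, some index $j$ satisfies
$$|\mathcal E(\tau_j)|>u^{-p/2}/M,\qquad A_j\le Mu^{-\kappa}.$$
Let $j^*$ be the first such index; it is a function of $W$. Choose $c_1>0$ with $\mathbb P(A_JU_J\le c_1)\le1/4$. With probability at least $1/4$, the index $j^*$ exists and $A_jU_j>c_1$ for all $j\ne j^*$. Given this event, $U_{j^*}$ is still uniform, and $U_{j^*}\le c_1u^\kappa/M$ forces $J=j^*$. Therefore
$$\mathbb P(|\mathcal E(H)|>u^{-p/2}/M)\ge c_1u^\kappa/(4M).$$
This is the last assertion of the theorem.

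*Lower bound from persistence.* If (7) holds and $Z<0$ on $[u,D]$, then $\tau_1\le u$. So $\mathbb P(\tau_1\le u)\ge u^{\theta+o(1)}$.

Fix $\iota\in(0,p/2)$, and let $B$ be the event that some zero $\tau\le u$ has $|\mathcal E(\tau)|\le u^{\iota-p/2}$. If this zero lies in $[ue^{-l-1},ue^{-l}]$, then $\tau^{p/2}|\mathcal E(\tau)|\le r_l:=u^\iota e^{-lp/2}$. Under (7), the processes $t^{p/2}\mathcal L(t)$ and $t^{p/2}\mathcal E(t)$ are $C(D+l)$-Lipschitz in $\log t$ on this interval. The net argument of Lemma 4, with mesh $r_l$, gives
$$\mathbb P(B)\le C\sum_{l\ge0}(D+l)^2r_l+\text{negligible}\le CD^2u^\iota .$$
By Lemma 5 with $\iota/4$ in place of $\iota$, $\mathbb P(B,\ \tau_1\le u)=O(u^{\theta+\iota/2})$. On $\{\tau_1\le u\}\setminus B$, every zero satisfies $|\mathcal E(\tau)|>u^{\iota-p/2}$. Thus
$$\mathbb P(|\mathcal E(H)|>u^{\iota-p/2})\ge u^{\theta+o(1)} .$$
Let $\iota\to0$. The two lower bounds together give the exponent $2\lambda/p$, and (11) completes the proof. ■

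### 5.5 Proof of Theorem 4

Define $t_n$ by $t_n^{2+p/2}=\|K\|_2^{1-2a}(k_*t_n^p)^a$, and let $k_n:=k_*t_n^p$. Then $t_n\to\infty$. At the bandwidth $t_nh_*$ we have $k_n^{1/2}\omega^2\asymp k_n^a$ and $k_n\asymp n\alpha\rho_n^p\omega^p$. Since $a<1/6$, it follows that
$$\omega=O(k_n^{-1/6}),\qquad k_n^{1/2}\omega^3\asymp k_n^{3a/2-1/4}\to0,\qquad k_n\asymp(n\alpha\rho_n^p)^{4/(4+p(1-2a))}.$$

Lemma 3 thus applies to the $O(\Gamma)$ grid points below $2t_nh_*$. By (5) and Lemma 1, the stopping condition at these points reads
$$\big|Z_t-t^{2+p/2}[1+o(1)]+o(1)\big|\ge\|K\|_2^{1-2a}(k_*t^p)^a[1+o(1)],$$
uniformly and with probability tending to one. The maximum of $|Z_t|$ over these points is $O_{\mathbb P}(\sqrt{\log\Gamma})$, which is $o_{\mathbb P}(k(\underline h)^a)$. The ratio of $t^{2+p/2}$ to the threshold is equivalent to $(t/t_n)^{2+p/2-ap}$, and this exponent is positive. As $\delta\to0$, we conclude that $\check t:=\check h/h_*$ satisfies $\check t/t_n\to1$ in probability. This proves the assertion on $\widehat k(\check h)$.

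Take $h=\check h$ and $s:=1-\widehat\Lambda(\check h)/\alpha$. Then $|s-1|=O_{\mathbb P}(\omega^2)$, so (6) applies. Add (5) and (6), and multiply by $\check t^{\,p/2}$. The terms in $t^2$ cancel, and
$$\sigma_nk(\check h)^{1/2}[1-V_0(s)]=\check t^{\,p/2}W\big((K+L)_{\check t}\big)+O_{\mathbb P}(\epsilon+k_n^{1/2}\omega^3).$$
The process $t^{p/2}W((K+L)_t)$ is continuous and stationary in $\log t$, with variance $\|2K-K*K\|_2^2$. We may therefore replace $\check t$ by the non-random $t_n$, at the cost of $o_{\mathbb P}(1)$. Since $\widehat k(\check h)/k(\check h)\to\|K\|_2^{-2}$ in probability, the proof is complete. ■
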